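# The Spectrum of Fisher Information of Deep Networks during Online Training: A Free Stochastic Differential Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Free probability describes the Jacobian and the Fisher information matrix (FIM) of a wide deep network at its random initialization. We extend this description to training. Consider a network of any fixed depth with a smooth odd activation, whose input, hidden and output layers have width $M$. Train it by online gradient descent, at a constant learning rate, on a number of Gaussian samples proportional to $M$. We prove that, as long as the weights stay bounded, they converge to the unique solution of an explicit free stochastic differential equation driven by free Poisson noise. They do stay bounded for a positive macroscopic time at every learning rate. The Jacobians of the activation remain free from the trained weights, so the equation determines the test loss and the spectrum of the conditional FIM along the trajectory. For linear networks at exact dynamical isometry, we derive two boundaries for the learning rate: one inversely proportional to the depth, and one independent of it.

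## 1 Introduction

The trainability of a deep neural network (DNN) is reflected in two spectra. The singular values of the input-output Jacobian govern the propagation of gradients, and keeping them close to one is the aim of dynamical isometry (Saxe et al., 2014; Pennington et al., 2018). The eigenvalues of the FIM govern the response of the network to a gradient step.

Hayase and Karakida (2021) computed the spectrum of the conditional FIM, which is the FIM given one sample, for networks whose output is as wide as their hidden layers. Under dynamical isometry it concentrates near a multiple of the depth $L$. This led them to the boundary $\eta=2/L$ for the learning rate of online training.

Their theory concerns the initial weights, but their experiments go much further. They take 500 steps at width 784, and each step adds a rank-one matrix to every layer. After so many steps the weights are neither orthogonal nor independent. The experiments show that the spectrum shrinks during training. They also show that the loss stays small well beyond $2/L$, up to a second boundary that was left unexplained.

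We construct the limit theory for this regime, in which the number of steps is proportional to the width. There are three findings.

The main finding is that training is itself a process of free probability theory (Theorem 4.2). After $sM$ steps, the weight matrices converge jointly to operators $w_1(s),\dots,w_L(s)$ that solve a closed free stochastic differential equation. We do not linearize the network, and the learning rate need not be small. The equation gives the test loss and the whole spectral distribution of the conditional FIM at time $s$.

Secondly, we give a deterministic condition on the weights under which the Jacobians of the activation are asymptotically free from them (Theorem 3.2). Earlier proofs of this freeness use the randomness of the weights. Ours uses only the randomness of the input, which is why it applies to trained networks.

Lastly, we examine a solvable case, the linear network with orthogonal initialization. The initial slope of the loss gives the boundary $2/L$ for targets aligned with the initial outputs (Proposition 5.1). For vanishing targets the boundary is instead $\eta=2$ at every depth. Below it, we determine the loss and the shrinking spectrum at large depth, on a time interval independent of $L$ (Theorem 5.2).

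### 1.1 Related Works

**Freeness in DNNs.** At initialization, the freeness assumed in the theory of dynamical isometry was proved by Yang (2020) for Gaussian weights and by Collins and Hayase (2023) for orthogonal weights. Anderson and Farrell (2014) showed that delocalized matrices, combined with random signs and permutations, can also produce freeness. Our criterion is in this spirit, but our random diagonal entries are dependent.

**Limits of training dynamics.** For online learning with finitely many hidden units, the limit is a finite system of equations (Saad and Solla, 1995; Goldt et al., 2019; Ben Arous et al., 2022). Yang and Hu (2021) treat deep wide networks for a fixed number of steps, so their updates have bounded rank. Dynamical mean-field calculations cover deep linear networks in a proportional limit for finitely many steps (Bordelon and Pehlevan, 2025), spectra of trained weights (Lauditi et al., 2026), and shallow quadratic networks of extensive width (Martin et al., 2026). Aarts et al. (2025) model weight spectra by Dyson Brownian motion. Lewkowycz et al. (2020) study stability above the linearized threshold. We know of no earlier limit theorem for deep nonlinear networks in which the output dimension and the number of online steps are both proportional to the width.

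**Methods.** Replacing an activation by a linear map plus noise is the Gaussian equivalence principle (Pennington and Worah, 2017; Schröder et al., 2023). Our splitting into trace-free matrices and functions with mean-zero derivative comes from approximate message passing (Ma and Ping, 2017; Dudeja et al., 2023). Our norm estimate adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). We also use a Stein kernel, as in Chatterjee (2009), and free stochastic integrals (Biane and Speicher, 1998; Anshelevich, 2002).

## 2 Preliminaries

### 2.1 Settings

**Norms.** We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. For an $M\times M$ matrix, set $\operatorname{tr}=M^{-1}\operatorname{Tr}$, $\|A\|_1=\operatorname{tr}|A|$ and $\|A\|_2=M^{-1/2}\|A\|_F$. For a tuple of matrices, $\|\cdot\|$ is the maximum and $\|\cdot\|_2^2$ is the sum over its members. We also set
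$$[A]=\Big(\frac1M\sum_{i,j}A_{ij}^4\Big)^{1/4},\qquad\text{so that}\qquad [A]^2\le\|A\|\,\|A\|_2. \tag{1}$$
A sequence of random matrices is *diffuse* if $[A]\to0$ in probability as $M\to\infty$.

**Network architecture.** Fix $L\ge2$ and an odd $C^3$ function $\varphi$ whose first three derivatives are bounded. Examples are tanh, erf, a smoothed hard tanh and the identity. For $M\times M$ weights $\theta=(W_1,\dots,W_L)$ and an input $x^0=x$, set
$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi(h^\ell),\qquad f_\theta(x)=h^L.$$
Write $D_\ell=\operatorname{diag}\varphi'(h^\ell)$ and $\delta_{\ell\to m}=\partial h^\ell/\partial h^m$.

**Data.** Let $\omega=(\omega_1,\omega_2)$ be standard Gaussian in $\mathbb R^M\times\mathbb R^M$. A sample is
$$x=Q_1\omega_1,\qquad y=Q_2\omega_1+Q_3\omega_2.$$
Every centered Gaussian pair has this form for some $Q=(Q_1,Q_2,Q_3)$.

**Online training.** Backpropagation for the loss $|f_\theta(x)-y|^2/2$ reads
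$$g^L=h^L-y,\qquad p^\ell=W_{\ell+1}^\top g^{\ell+1},\qquad g^\ell=D_\ell p^\ell.$$
The gradient is $G(\theta,\omega)=(g^\ell(x^{\ell-1})^\top)_{\ell=1}^L$. With independent samples $\omega(t)$ and a fixed $\eta>0$, we run
$$\theta(t)=\theta(t-1)-\frac\eta M\,G(\theta(t-1),\omega(t)). \tag{2}$$
This is the normalization of Hayase and Karakida. The test loss is $\mathbb E_\omega|f_\theta(x)-y|^2/(2M)$.

**Dual conditional FIM.** For a fresh input $x$, the matrix
$$H_L=\frac1M\frac{\partial f_\theta(x)}{\partial\theta}\frac{\partial f_\theta(x)}{\partial\theta}^{\!\top}$$
has the same nonzero eigenvalues as the conditional FIM divided by $M$. With $\hat q_\ell=|x^\ell|^2/M$, the chain rule gives
$$H_1=\hat q_0I,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top. \tag{3}$$

### 2.2 Free Probability Theory

**Limits of matrices.** Our limits lie in a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$, and $\|a\|_2=\tau(a^*a)^{1/2}$. A tuple of random matrices *converges* to a tuple in $\mathcal A$ if the normalized trace of every $*$-polynomial converges in probability to the corresponding value of $\tau$. See Mingo and Speicher (2017) for background.

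**Free Poisson noise.** Let $\gamma_\alpha(t)$, for $1\le\alpha\le2L$ and $t\ge1$, be independent standard Gaussian vectors in $\mathbb R^M$. The matrices
$$\frac1M\sum_{t\le sM}\gamma_\alpha(t)\gamma_\beta(t)^\top$$
converge jointly to a process $\Pi(s)=(\Pi_{\alpha\beta}(s))$. Their increments over disjoint intervals are asymptotically free from each other and from any independent, bounded, convergent tuple (Voiculescu, 1991; Collins and Śniady, 2006). An increment of length $\epsilon$ satisfies
$$\tau(\Delta\Pi_{\alpha\beta})=\epsilon1_{\alpha=\beta},\qquad\|\Delta\Pi_{\alpha\beta}-\epsilon1_{\alpha=\beta}\|_2^2=\epsilon.$$

**Stochastic integral.** Take $\Pi$ free from the initial data. A process is *adapted* if its value at time $s$ lies in the von Neumann algebra generated by the initial data and $(\Pi(r))_{r\le s}$. For adapted step processes, define
$$\int a\,d\Pi_{\alpha\beta}\,b=\sum_ja(r_j)\,\Delta_j\Pi_{\alpha\beta}\,b(r_j).$$
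After the increments are centered, freeness makes the terms orthogonal, with squared norms $\|a(r_j)\|_2^2\|b(r_j)\|_2^2(r_{j+1}-r_j)$. Hence
$$\Big\|\int_0^sa\,d\Pi_{\alpha\beta}\,b\Big\|_2^2\le2(1+s)\int_0^s\min\big(\|a\|_2\|b\|,\|a\|\|b\|_2\big)^2dr. \tag{4}$$
By (4), the integral extends to adapted processes that are bounded in norm and piecewise continuous in $\|\cdot\|_2$.

## 3 Propagation of Spectral Distributions for General Weights

### 3.1 Recursive Equations

Let $w=(w_1,\dots,w_L)\in\mathcal A^L$. We keep the letter $Q$ for the limit of the data matrices.

We represent each vector in the network as a combination of $2L$ sources of noise. Two sources come from the data. Each hidden layer contributes one in the forward pass and one in the backward pass. Accordingly, a *signal* is a row $\mathbf v\in\mathcal A^{2L}$, and we name the standard basis rows
$$\boldsymbol\omega_1,\boldsymbol\omega_2,\ \boldsymbol\xi_1,\boldsymbol\zeta_1,\ \dots,\ \boldsymbol\xi_{L-1},\boldsymbol\zeta_{L-1}.$$
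The sources have a scalar covariance matrix $\Sigma=I_2\oplus\Sigma_1\oplus\dots\oplus\Sigma_{L-1}$, defined below. Set $\langle\mathbf v,\mathbf v'\rangle=\operatorname{Re}\tau(\mathbf v\Sigma\mathbf v'^*)$.

**Forward pass.** Start from $\mathbf x^0=Q_1\boldsymbol\omega_1$. For $\ell=1,\dots,L-1$, let $\mathbf h^\ell=w_\ell\mathbf x^{\ell-1}$ and $U_\ell\sim N(0,\langle\mathbf h^\ell,\mathbf h^\ell\rangle)$. Define
$$\begin{gathered}a_\ell=\mathbb E\varphi'(U_\ell),\qquad\psi_\ell(u)=\varphi(u)-a_\ell u,\\ \mathbf x^\ell=a_\ell\mathbf h^\ell+\boldsymbol\xi_\ell,\qquad(\Sigma_\ell)_{11}=\mathbb E\psi_\ell(U_\ell)^2.\end{gathered} \tag{5}$$

**Backward pass.** Start from $\mathbf g^L=w_L\mathbf x^{L-1}-Q_2\boldsymbol\omega_1-Q_3\boldsymbol\omega_2$. For $\ell=L-1,\dots,1$, let $\mathbf p^\ell=w_{\ell+1}^*\mathbf g^{\ell+1}$. Let $c_\ell$ be the real part of the trace of its $\boldsymbol\xi_\ell$-entry, and put $\mathbf k^\ell=\mathbf p^\ell-c_\ell\boldsymbol\xi_\ell$. Let $(U_\ell,V_\ell)$ be centered Gaussian, with covariance equal to the Gram matrix of $(\mathbf h^\ell,\mathbf k^\ell)$. Define
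$$\begin{gathered}\Psi_\ell(u,v)=\varphi'(u)\big(v+c_\ell\psi_\ell(u)\big),\qquad(b_\ell,b'_\ell)=\mathbb E\nabla\Psi_\ell(U_\ell,V_\ell),\\ \Psi_\ell^\circ(u,v)=\Psi_\ell(u,v)-b_\ell u-b_\ell'v,\\ \mathbf g^\ell=b_\ell\mathbf h^\ell+b'_\ell\mathbf k^\ell+\boldsymbol\zeta_\ell,\qquad\Sigma_\ell=\operatorname{Cov}\big(\psi_\ell(U_\ell),\Psi^\circ_\ell(U_\ell,V_\ell)\big),\end{gathered} \tag{6}$$
where Cov denotes the $2\times2$ covariance matrix. Each step uses only entries of $\Sigma$ that have already been defined. Finally, set
$$\Gamma_\ell(w)=\mathbf g^\ell\Sigma^{1/2},\qquad\Xi_\ell(w)=\mathbf x^{\ell-1}\Sigma^{1/2}. \tag{7}$$
The entries of all these rows are real $*$-polynomials in $(w,Q)$, with coefficients depending on finitely many traces. We write $\mathbf v(\theta)$ for the row of matrices obtained by substituting matrices for $(w,Q)$ while keeping those coefficients.

### 3.2 Freeness without Random Weights

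Call $1,\dots,L-1$ the *hidden sites*, and merge the input and the output into one site $0\equiv L$. The letter $W_\ell$ leads from site $\ell-1$ to site $\ell$, and $W_\ell^\top$ leads back. The letters $Q_j$ and $Q_j^\top$ lead from $0$ to $0$. A *path polynomial* from $m$ to $\ell$ is a real linear combination of products of letters along paths from $m$ to $\ell$. The empty path gives $I$.

**Definition 3.1.** A sequence $(\theta,Q)$ is *regular with limit $w$* if the following hold.

1. Its norm is bounded by a constant with probability tending to one.
2. It converges to $(w,Q)$.
3. For every path polynomial $A$ from a hidden site $m$ to a hidden site $\ell$, the matrix $A-1_{\ell=m}(\operatorname{tr}A)I$ is diffuse.

A regular sequence may be deterministic, and its layers need not be free from one another.

**Theorem 3.2.** *Let $(\theta,Q)$ be regular with limit $w$, and let the sample $\omega$ be independent of it.*

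*(a) For any $v,v'$ among $x^0,\dots,x^{L-1},g^1,\dots,g^L$,*
$$\big\|\mathbb E_\omega[vv'^\top]-\mathbf v(\theta)\Sigma\mathbf v'(\theta)^\top\big\|_1\to0\quad\text{in probability}.$$
*In particular, the test loss converges to $\langle\mathbf g^L,\mathbf g^L\rangle/2$.*

*(b) Let $d_1,\dots,d_{L-1}$ be self-adjoint and free from each other and from $(w,Q)$, with $d_\ell$ distributed as $\varphi'(U_\ell)$. Consider a product along a closed path, with powers of $D_\ell$ inserted at visits to site $\ell$. Its normalized trace converges in probability to the trace of the same product in $(w,Q,d)$.*

*(c) The spectral distribution of $H_L$ converges weakly in probability to that of $\mathsf H_L$, where $q_\ell=\langle\mathbf x^\ell,\mathbf x^\ell\rangle$ and*
$$\mathsf H_1=q_0,\qquad\mathsf H_{\ell+1}=q_\ell+w_{\ell+1}d_\ell\mathsf H_\ell d_\ell w_{\ell+1}^*. \tag{8}$$

The proof is in Appendix B. Part (b) is the freeness assumption of Hayase and Karakida for all products in which the layers match. It also determines the singular values of the input-output Jacobian. When each $w_\ell$ is a multiple of a unitary, (8) reduces to their recursion by free multiplicative convolutions.

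## 4 Analysis of Online Training

### 4.1 Assumptions

**Assumption 4.1.** The sequence $(\theta(0),Q)$ is independent of the samples and regular, with limit $w(0)$ and norm bound $R_0$.

Condition 3 of Definition 3.1 is automatic if the law of $(\theta(0),Q)$ is invariant under orthogonal changes of basis at the hidden sites. Indeed, a path polynomial $A$ then has the law of $OAO'^\top$ or $OAO^\top$, with independent Haar matrices $O,O'$. Given a bounded $A$, the entries of these matrices have means $0$ and $1_{i=j}\operatorname{tr}A$ respectively, and centered fourth moments $O(M^{-2})$.

Thus the assumption covers scaled Haar orthogonal weights and Gaussian weights, with any bounded convergent deterministic $Q$. It also allows $Q_2$ to be a polynomial in the initial product $W_L\cdots W_1$.

### 4.2 Convergence to a Free Stochastic Differential Equation

We first explain the form of the limit. By Theorem 3.2(a), the vectors $g^\ell$ and $x^{\ell-1}$ have nearly the covariance of $\Gamma_\ell\gamma$ and $\Xi_\ell\gamma$, where $\gamma$ is a standard Gaussian column. One step therefore resembles $-\eta M^{-1}\Gamma_\ell\gamma\gamma^\top\Xi_\ell^\top$. Summing the steps suggests
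$$w_\ell(s)=w_\ell(0)-\eta\int_0^s\Gamma_\ell(w(r))\,d\Pi(r)\,\Xi_\ell(w(r))^*,\qquad\ell=1,\dots,L. \tag{9}$$
The noise is Poisson rather than Brownian because a single step has operator norm of order one. A *solution* of (9) on $[0,s]$ is an adapted process that is bounded in norm, is continuous in $\|\cdot\|_2$, and satisfies the equation.

The central point of the proof is that training preserves regularity, so Theorem 3.2 can be applied again at every time. Set
$$T_R=\inf\{t:\|\theta(t)\|>R\}.$$

**Theorem 4.2.** *Under Assumption 4.1, the following hold for every $\eta>0$.*

*(a) Equation (9) has at most one solution on any interval $[0,s]$.*

*(b) Let $R\ge R_0$ and $s>0$ satisfy $\limsup_M\mathbb P(T_R>sM)>0$. Then (9) has a solution on $[0,s]$. On the event $\{T_R>sM\}$, the weights $\theta(\lfloor sM\rfloor)$ coincide with a sequence that is regular with limit $w(s)$.*

*(c) There are $R$ and $s_0>0$ such that $\mathbb P(T_R>s_0M)\to1$.*

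*Consequently, on the event in (b), all conclusions of Theorem 3.2 hold for the trained network with $w=w(s)$.*

The proof is in Appendix C. We denote the limiting test loss by $\mathcal E(s)$ and the limiting spectral distribution of $H_L$ by $\mu_L(s)$. There is no restriction on $s$ in (b): the equation describes training until the operator norms of the weights diverge.

## 5 A Solvable Case: Two Boundaries for the Learning Rate

Let $\varphi$ be the identity and let the initial weights be orthogonal, so that dynamical isometry is exact. Take $Q_1=I$ and $Q_3=0$. Then $\mu_L(0)=\delta_L$, and (9) becomes
$$dw_\ell=-\eta\,w_{\ell+1}^*\cdots w_L^*\,(w_L\cdots w_1-Q_2)\,d\Pi_{11}\,w_1^*\cdots w_{\ell-1}^*.$$
The boundary depends on the overlap of the initial output with the residual,
$$\alpha=\lim_{M\to\infty}M^{-1}\mathbb E_\omega\langle f_{\theta(0)}(x),f_{\theta(0)}(x)-y\rangle.$$

**Proposition 5.1.** *In this setting, under Assumption 4.1,*
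$$\mathcal E'(0)=-\kappa(2-\kappa)\,\mathcal E(0),\qquad\kappa=\eta\sum_{j=0}^{L-1}(1-\eta\alpha)^j.$$

Suppose that $\mathcal E(0)>0$. There are three cases for $\alpha\ge0$.

- If $\alpha=0$, the initial slope is negative exactly when $\eta<2/L$.
- If $0<\alpha<1/2$, the slope first changes sign at $\eta=(1-(1-2\alpha)^{1/L})/\alpha$, which is still of order $1/L$.
- If $\alpha\ge1/2$, the slope is negative for all $\eta<1/\alpha$, at every depth.

The experiments of Hayase and Karakida use labels of norm one, whereas the initial outputs have norm of order $\sqrt M$. We model this by $y=0$, for which $\alpha=1$. In this case we can follow the trajectory uniformly in the depth.

**Theorem 5.2.** *In the setting of Proposition 5.1, let $y=0$.*

*(a) Let $0<\eta<2$, $m=\min(\eta,2-\eta)$ and $0<s\le(m/(32\eta))^2$. For every $L$, we have $\mathbb P(T_1>sM)\to1$ and*
$$0\le\mathcal E(s)-\frac{1-s}2\le\frac s2\Big(1-\frac m2\Big)^{2L}.$$
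*Moreover, $\mu_L(s)=(1-s)\delta_\lambda+s\nu$, where $0\le\lambda-(1-s)L\le2s/m$ and $\nu$ is a probability distribution on $[0,2/m]$.*

*(b) If $\eta>2$, then $\mathcal E'(0)=((\eta-1)^{2L}-1)/2$, which is positive and exponentially large in $L$.*

Both proofs are in Appendix D. In (a), as $L\to\infty$, the limiting spectrum of $H_L/L$ tends to
$$s\,\delta_0+(1-s)\,\delta_{1-s}$$
for every $\eta\in(0,2)$. The atom at the maximum survives training, while its position and its weight both decrease linearly in time. Training is stable even though $\eta\lambda_{\max}$ remains of order $L$. The reason is that each sample removes one direction from the range of the network, and the deep product suppresses that direction without overshooting.

## 6 Conclusion

The spectral theory of deep networks extends from initialization to a number of online steps proportional to the width. Regularity of the weights implies freeness of the activation Jacobians, and training preserves regularity. Together these facts close the dynamics into the single equation (9).

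The results have limitations. The data are Gaussian, and the activation is odd and smooth, which excludes ReLU and the unsmoothed hard tanh. The depth is fixed in Theorem 4.2. We have not excluded that an outlying singular value diverges while the solution of (9) is still bounded. Finally, Theorem 5.2 establishes a depth-independent boundary and a shrinking spectrum in a linear model. It does not derive the value near $0.2$ observed for hard tanh networks on images.

## A Estimates for Bounded Weights

Constants $C$ may depend on $L$, $\varphi$, $\eta$, the norm bounds, the time horizon and the order $r\ge2$ of a moment. They never depend on $M$. The symbol $\odot$ denotes the entrywise product.

We use three standard facts. Let $\Omega,\tilde\Omega$ be independent standard Gaussian vectors, and set $\Omega_\rho=\rho\Omega+\sqrt{1-\rho^2}\,\tilde\Omega$. For $C^1$ functions with polynomially bounded gradients (Pisier, 1986; Houdré and Pérez-Abreu, 1995),
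$$\|F-\mathbb EF\|_{L^r}\le C_r\big\||\nabla F|\big\|_{L^r}, \tag{A.1}$$
$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\langle\nabla F(\Omega_\rho),\nabla F'(\Omega)\rangle\,d\rho. \tag{A.2}$$
For a martingale $N$ starting at zero with differences $X_t$ (Burkholder, 1973),
$$\mathbb E\max_t|N_t|^r\le C_r\,\mathbb E\Big(\sum_t\mathbb E_{t-1}X_t^2\Big)^{r/2}+C_r\sum_t\mathbb E|X_t|^r. \tag{A.3}$$

A *mask* is a matrix $\operatorname{diag}d(\Omega)$, where $d$ is $C^1$, has entries bounded by $C$, and is $C$-Lipschitz for the Euclidean norms. For example, $D_\ell$ is a mask. A *masked word* is a product of a fixed number of masks and deterministic matrices of bounded norm.

**Lemma A.1.** *Let $Y$ be a masked word and $\Delta$ a deterministic $M\times n$ matrix. Let $X(\Omega)\in\mathbb R^n$ be $C^1$ and $C$-Lipschitz, with $\|\mathbb EXX^\top\|\le C$. Then*
$$\sum_i\|(Y\Delta X)_i\|_{L^r}^2\le C\|\Delta\|_F^2.$$

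*Proof.* First take $n=1$ and $X=1$, and write $u=\Delta$. We use induction on the number of masks, for all $r$ simultaneously. Factor $Y=P\operatorname{diag}(d)P'$ at each mask. Then
$$|\nabla(Yu)_i|^2\le C\sum_{\rm masks}\sum_cP_{ic}^2(P'u)_c^2.$$
By (A.1) and the inequalities of Minkowski and Hölder,
$$\sum_i\|(Yu)_i\|_{L^r}^2\le2|\mathbb EYu|^2+C\sum_{\rm masks}\sum_c\Big(\sum_i\|(Pe_c)_i\|_{L^{2r}}^2\Big)\|(P'u)_c\|_{L^{2r}}^2.$$
This is at most $C|u|^2$ by the induction hypothesis for $P$ and $P'$.

In general, repeat the induction with $u=\Delta X$. We have $|\mathbb EY\Delta X|^2\le C\,\mathbb E|\Delta X|^2\le C\|\Delta\|_F^2$. The gradient has one additional term, of squared length at most $C\sum_j(Y\Delta e_j)_i^2$. The first case bounds its contribution by $C\|\Delta\|_F^2$. ∎

**Lemma A.2.** *Let $\theta,\theta',Q$ be deterministic with norms at most $R$. Let $v,v'$ be any of the vectors $h^\ell,x^\ell,p^\ell,g^\ell$. They are centered, and for deterministic $u$ and $A$,*
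$$\|\langle u,v\rangle\|_{L^r}\le C|u|, \tag{A.4}$$
$$\|v^\top Av'-\mathbb Ev^\top Av'\|_{L^r}\le CM^{1/16}\|A\|_F, \tag{A.5}$$
$$\big\||v(\theta)-v(\theta')|\big\|_{L^r}\le C\sqrt M\,\|\theta-\theta'\|_2. \tag{A.6}$$

*Proof.* All these vectors are odd in $\omega$. The forward vectors and $g^L$ are Lipschitz, so they satisfy (A.4). For a variation of $\omega$ or $\theta$, denoted by a dot,
$$\dot g^\ell=\varphi''(h^\ell)\odot p^\ell\odot\dot h^\ell+D_\ell\dot W_{\ell+1}^\top g^{\ell+1}+D_\ell W_{\ell+1}^\top\dot g^{\ell+1}. \tag{A.7}$$
Iterating with $\theta$ fixed gives
$$|\nabla\langle u,g^\ell\rangle|^2\le C|u|^2+C\sum_{m=\ell}^{L-1}\sum_i(\delta_{m\to\ell}u)_i^2(p_i^m)^2.$$
Since $p^m=W_{m+1}^\top g^{m+1}$, Lemma A.1, Hölder's inequality and (A.1) prove (A.4) by downward induction on $\ell$.

Equation (A.7) also gives $\|\nabla v\|\le C(1+\max_{m,i}|p_i^m|)$. By (A.4), this is $O(M^{1/16})$ in every $L^r$, and $|Av'|$ is $O(\|A\|_F)$ in every $L^r$. Now (A.5) follows from (A.1) and the bound
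$$|\nabla(v^\top Av')|\le\|\nabla v\||Av'|+\|\nabla v'\||A^\top v|.$$

For (A.6), differentiate along the segment from $\theta$ to $\theta'$. Since $\dot h^\ell=\sum_{m\le\ell}\delta_{\ell\to m}\dot W_mx^{m-1}$, Lemma A.1 gives $\sum_i\|\dot h_i^\ell\|_{L^r}^2\le CM\|\dot\theta\|_2^2$. Insert this and (A.4) into (A.7), use Hölder's inequality, and integrate along the segment. ∎

**Lemma A.3.** *Fix $s,K,\beta>0$. Let $v_1,\dots,v_n\in\mathbb R^M$ be adapted to a filtration, with $n\le sM$. Suppose that $C_t=\mathbb E_{t-1}v_tv_t^\top$ satisfies $\|C_t\|\le K$ and $\operatorname{tr}C_t\le\beta$. Suppose also that (A.5) holds conditionally for $v=v'=v_t$ and every $r$, with uniform constants. Then, for every $k$, with probability $1-O(M^{-k})$,*
$$\Big\|\frac1M\sum_{t\le n}v_tv_t^\top\Big\|\le4\beta+8K\sqrt s+6Ks.$$

*Proof.* Put $S_t=M^{-1}\sum_{j\le t}v_jv_j^\top$, $\lambda_0=4\beta+8K\sqrt s$ and $\lambda_t=\lambda_0+6Kt/M$. Define
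$$\Phi_t=\operatorname{Tr}(\lambda_t-S_t)^{-2},\qquad B_t=(\lambda_t-S_{t-1})^{-1},\qquad\rho_t=\operatorname{tr}B_t^3.$$
Let $N$ be the martingale with differences $X_t=M^{-1}v_t^\top B_t^3v_t-\operatorname{tr}(B_t^3C_t)$. Stop at the first $t$ with $v_t^\top B_tv_t>M/2$ or $|N_t|>M^{7/8}$.

Before stopping, we have $S_t<\lambda_t$ by induction, and
$$(\lambda_t-S_t)^{-1}=B_t+\frac{B_tv_tv_t^\top B_t}{M-v_t^\top B_tv_t}.$$
Using $(v^\top B^2v)^2\le(v^\top Bv)(v^\top B^3v)$, we get $\Phi_t\le\operatorname{Tr}B_t^2+6v_t^\top B_t^3v_t/M$. Convexity gives $\operatorname{Tr}B_t^2\le\Phi_{t-1}-12K\rho_t$. Hence, before stopping and for large $M$,
$$\Phi_t+6K\sum_{j\le t}\rho_j\le M/\lambda_0^2+6N_t\le4M/\lambda_0^2.$$
Up to and including the stopping time, we therefore have $\|B_t\|_2\le2/\lambda_0$, $\rho_t\le C\sqrt M$ and $\sum_j\rho_j^2\le CM^{3/2}$.

Since $\|B_t^3\|_F\le M\rho_t$, the conditional $L^r$ norm of $X_t$ is at most $CM^{1/16}\rho_t$. By (A.3), the maximum of the stopped martingale is $O(M^{13/16})$ in every $L^r$. Thus the second cause of stopping has probability $O(M^{-k})$ for every $k$.

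For the first cause, note that $B_t=\lambda_t^{-1}$ on $\ker S_{t-1}$, which has codimension at most $sM$. Hence
$$\operatorname{tr}(B_tC_t)\le\beta/\lambda_0+K\sqrt s\,\|B_t\|_2\le1/4.$$
By (A.5), $v_t^\top B_tv_t/M$ differs from this conditional mean by $O(M^{-7/16})$ in every $L^r$. A union bound shows that the first cause also has probability $O(M^{-k})$. If we never stop, then $S_n<\lambda_n$. ∎

We apply this lemma to sums of gradients through the inequality
$$\Big\|\sum_tg_tx_t^\top\Big\|^2\le\Big\|\sum_tg_tg_t^\top\Big\|\,\Big\|\sum_tx_tx_t^\top\Big\|. \tag{A.8}$$
Its right side bounds all partial sums simultaneously. Under (A.4), $\operatorname{Tr}S_n$ is $O(M)$ in every $L^r$, so Lemma A.3 also shows that all moments of $\|S_n\|$ are bounded.

## B Proof of Freeness for Regular Weights

**Lemma B.1.** *Let $A_1,A_2,\dots$ be deterministic, bounded and diffuse. Let $E_0,E_1,\dots$ be masks with mean zero, possibly dependent. Then:*

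*(a) $A_1E_1A_2\cdots E_{k-1}A_k$ is diffuse for every $k\ge1$.*

*(b) $\|\mathbb E[E_0A_1E_1\cdots A_kE_k]\|_2\to0$ for every $k\ge0$.*

*Proof.* Statements (a) for $k=1$ and (b) for $k=0$ are hypotheses. Write $E_m=\operatorname{diag}d^m$ and $P_m=A_1E_1\cdots A_m$. Assume (a) up to $k$ and (b) up to $k-1$.

Factor $Z=A_1E_1\cdots A_kE_k$ as $P_mE_mP_m'$. Applying (A.2) to $d_i^0$ and $Z_{ij}$ gives
$$\mathbb E[E_0Z]=\sum_{m=1}^k\int_0^1\mathbb E[(K_m\odot P_m)P_m']\,d\rho,\qquad K_m=\nabla d^0(\Omega_\rho)\nabla d^m(\Omega)^\top.$$
The matrices $K_m$ are bounded, and $\|K_m\odot P_m\|_2\le[K_m][P_m]\le C[P_m]$. This proves (b) for $k$.

Next let $Y=P_{k+1}$. Its mean is $A_1\mathbb E[E_1\cdots E_k]A_{k+1}$, which is diffuse by (b) and (1). Factor $Y=P_mE_mP_m''$. By (A.1) with $r=4$,
$$\mathbb E\,[Y-\mathbb EY]^4\le C\sum_{m=1}^k\mathbb E\big\|(P_m\odot P_m)(P_m''\odot P_m'')\big\|_2^2\le C\sum_{m=1}^k\mathbb E\,[P_m]^4\to0.$$
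Here we used $\|P\odot P\|\le\|P\|^2$. This proves (a) for $k+1$. ∎

**Proof of Theorem 3.2.** By conditioning and passing to almost surely convergent subsequences, we may assume that $(\theta,Q)$ is deterministic. Call a bounded sequence of random matrices *negligible* if its $\|\cdot\|_2$ norm tends to zero in probability. Such a sequence is diffuse, has a negligible mean, and remains negligible after multiplication by bounded matrices.

*Step 1: Clipping.* Let $\chi$ be a smooth odd function, bounded together with its first two derivatives. Until Step 5, replace backpropagation by $g^\ell=D_\ell\chi(p^\ell)$. Correspondingly, use $\Psi_\ell(u,v)=\varphi'(u)\chi(v+c_\ell\psi_\ell(u))$ in (6). All vectors in the network are now odd Lipschitz functions of $\omega$.

With the scalars from (5) and (6), define coordinatewise
$$\xi_\ell=\psi_\ell(h^\ell),\qquad k^\ell=p^\ell-c_\ell\xi_\ell,\qquad\zeta_\ell=\Psi_\ell^\circ(h^\ell,k^\ell).$$
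Let $z$ be the column of sources $(\omega_1,\omega_2,\xi_1,\zeta_1,\dots)$. The recursion gives the exact identity
$$v=\mathbf v(\theta)z\qquad\text{for }v=h^\ell,x^\ell,k^\ell,g^\ell. \tag{B.1}$$
Each coefficient is a path polynomial from the site of the source to the site of $v$.

Order the hidden sources as $\xi_1,\dots,\xi_{L-1},\zeta_{L-1},\dots,\zeta_1$, after $\omega_1,\omega_2$. Each has the form $z_\alpha=F_\alpha(u_\alpha)$, where $u_\alpha=h^\ell$ or $(h^\ell,k^\ell)$. We call the components of $u_\alpha$ *fields*. Three properties hold.

- The fields in $u_\alpha$ involve only earlier sources.
- In a field, the coefficient of every hidden source is diffuse. This follows from regularity and, for the coefficient of $\xi_\ell$ in $k^\ell$, from the choice of $c_\ell$.
- The first two derivatives of $F_\alpha$ are bounded, and $\nabla F_\alpha$ has mean zero under the Gaussian law prescribed in Section 3.1.

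We prove two statements by induction on $\alpha$.

**(I)** Let $\omega,\omega'$ be standard Gaussian with correlation $\rho\in[0,1]$. There is a centered Gaussian pair $(Z,Z')$, each half having the prescribed law of $U_\ell$ or $(U_\ell,V_\ell)$, such that
$$\frac1M\sum_i\big|\mathbb EF(u_{\alpha,i}(\omega),u_{\alpha,i}(\omega'))-\mathbb EF(Z,Z')\big|\to0$$
for every continuous $F$ of polynomial growth.

**(II)** For all $\beta,\beta'\le\alpha$, we have $\|\mathbb Ez_\beta z_{\beta'}^\top-\Sigma_{\beta\beta'}I\|_2\to0$.

Statement (II) is trivial for $\omega_1,\omega_2$.

*Step 2: Products of Jacobians.* Suppose that (I) is known for an initial segment of the hidden sources. By the chain rule, the Jacobian of a source in that segment is a sum of products
$$E_1A_1E_2\cdots A_{k-1}E_kB,\qquad k\ge1. \tag{B.2}$$
Here the $A_j$ are diffuse path polynomials between hidden sites, and $B$ is a row of two path polynomials from site $0$. Each $E_j$ is a mask $\operatorname{diag}\partial F_\beta(u_\beta)$, whose mean is negligible by (I). The Jacobian of a field built from these sources is a sum of terms $B$ and terms $A_0E_1\cdots E_kB$, with $A_0$ diffuse.

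Multiply one such product, evaluated at $\omega$, by the transpose of another, evaluated at $\omega'$. Reduce the result from the middle by alternating two operations.

1. The middle deterministic factor, initially $BB'^\top$, is a path polynomial between hidden sites. Split it into a scalar and a diffuse matrix. The scalar is zero if the sites differ.
2. In the scalar term, two masks at the same site become adjacent, unless one side has been exhausted. Their product is a mask and is a coordinatewise function of $(u_\beta(\omega),u_\beta(\omega'))$, where $\beta$ is the later of their indices. By (I), it is a scalar plus a mean-zero mask plus a negligible matrix. In the scalar term, return to the first operation, unless one side has been exhausted.

The procedure terminates. At the end, center the remaining masks, at the cost of a negligible error. We obtain a linear combination, with coefficients independent of $M$, of $I$ and alternating products of diffuse matrices and mean-zero masks. Inspecting the outermost factors gives two conclusions.

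- For two fields $u,u'$, every alternating product begins or ends with a diffuse factor. It is therefore diffuse by Lemma B.1(a), since multiplication by a mask preserves diffuseness. Thus, for a scalar $\gamma_{uu'}(\rho)$,
$$\nabla u(\omega)\nabla u'(\omega')^\top-\gamma_{uu'}(\rho)I\quad\text{is diffuse}. \tag{B.3}$$
- For two hidden sources, every alternating product contains a mask, so its mean is negligible by Lemma B.1(b). Thus $\mathbb E[\nabla z_\beta(\omega)\nabla z_{\beta'}(\omega')^\top]$ is a scalar matrix up to a negligible error. The scalar is zero if the sites differ.

*Step 3: Proof of (I).* Assume both statements before $\alpha$. Then (B.3) holds for the fields in $u_\alpha$. Write $(\omega,\omega')$ as a linear function of a standard Gaussian vector $\Omega$. For fixed vectors $e,e'$, set
$$S_i=\langle e,u_{\alpha,i}(\omega)\rangle+\langle e',u_{\alpha,i}(\omega')\rangle,\qquad J_i=\int_0^1\langle\nabla S_i(\Omega_t),\nabla S_i(\Omega)\rangle\,dt.$$
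The integrand is bounded. It is a linear combination of diagonal entries of the Jacobian products in (B.3), at correlations $t$ and $t\rho$. Hence
$$\frac1M\sum_i\mathbb E|J_i-\sigma^2|\to0,$$
where $\sigma^2=\lim M^{-1}\sum_i\mathbb ES_i^2$ is a nonnegative quadratic form in $(e,e')$. By (A.2),
$$\frac d{d\lambda}\mathbb E\exp(\mathrm i\lambda S_i)=-\lambda\,\mathbb E[J_i\exp(\mathrm i\lambda S_i)].$$
Integrating gives $|\mathbb E\exp(\mathrm iS_i)-\exp(-\sigma^2/2)|\le\mathbb E|J_i-\sigma^2|$.

Thus the characteristic functions converge to a Gaussian one, on average over $i$. All moments of the coordinates are uniformly bounded, so the convergence in (I) follows. Indeed, if it failed for a positive fraction of the indices, a diagonal argument would select one such index for each $M$ with characteristic functions converging on a dense set. This would contradict tightness and uniform integrability.

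Finally, (B.1) and (II) for the earlier sources give $M^{-1}\mathbb E\langle u,u'\rangle\to\langle\mathbf u,\mathbf u'\rangle$. This identifies the marginal laws.

*Step 4: Proof of (II).* Step 2 now applies through the index $\alpha$. By (A.2), the covariance of two hidden sources is a scalar matrix up to a negligible error, and the scalar vanishes at different sites. At the same site, take the trace and apply (I) to $F_\beta F_{\beta'}$. This identifies the scalar as $\Sigma_{\beta\beta'}$. The covariance of a hidden source with $\omega$ is $\mathbb E\nabla z_\beta$, whose two blocks are negligible by (B.2) and Lemma B.1(b). The induction is complete, and (B.1) proves part (a) for the clipped network.

*Step 5: Removing the clipping.* Take $\chi_n$ equal to the identity on $[-n,n]$, with $0\le\chi_n'\le1$. Denote the clipped vectors by $g_n^\ell$. Then
$$|g_n^\ell-g^\ell|\le C|g_n^{\ell+1}-g^{\ell+1}|+C|\chi_n(p^\ell)-p^\ell|.$$
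By (A.4) with $r=4$, we get $\mathbb E|g_n^\ell-g^\ell|^2\le CM/n^2$. Since $\|\mathbb Evv'^\top\|_1\le\mathbb E|v||v'|/M$, clipping changes the covariances by $O(1/n)$ in $\|\cdot\|_1$, uniformly in $M$. The scalars in (6) converge to their unclipped values, by downward induction and dominated convergence. Letting $n\to\infty$ proves (a).

*Step 6: Freeness.* By (I), each power $D_\ell^j$ is the sum of $\mathbb E\varphi'(U_\ell)^jI$, a mean-zero mask and a negligible matrix. In the product in (b), successively center these powers and the path polynomials between them. Merge neighboring factors whenever a scalar is removed.

Up to a negligible error, we obtain one path polynomial and terms $BE_0A_1\cdots A_kE_kB'$ as in Lemma B.1(b), with $B,B'$ bounded and deterministic. The expected traces of the latter terms tend to zero.

The same manipulation in $(w,Q,d)$ gives the same path polynomial. The other terms have trace zero by freeness, because consecutive centered functions of the $d_\ell$ either belong to different sites or are separated by a centered element. The variance of the normalized trace is $O(1/M)$ by (A.1). This proves (b).

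By (a) and (A.5), $\hat q_\ell\to q_\ell$. Then (3) and (b) give the convergence of all moments of $H_L$, which proves (c). ∎

## C Proof of Convergence of the Dynamics

### C.1 The Limit Equation

**Lemma C.1.** *On each operator-norm ball of $\mathcal A^L$, the entries of $\Gamma_\ell$ and $\Xi_\ell$ are bounded in norm and Lipschitz for $\|\cdot\|_2$.*

*Proof.* Follow the recursion of Section 3.1. The induction hypothesis is that the signals constructed so far, and the square root of the part $\Sigma'$ of $\Sigma$ defined so far, are bounded and Lipschitz.

Then $\mathbf h^\ell\Sigma'^{1/2}$, and in the backward pass also $\mathbf k^\ell\Sigma'^{1/2}$, are Lipschitz with values in a fixed real Hilbert space. Realize $U_\ell$ and $V_\ell$ as their images under an isonormal Gaussian process on that space. These variables are bounded and Lipschitz in $w$ in every $L^r$. By the bounds on the derivatives of $\varphi$, so are $a_\ell$, $b_\ell$, $b_\ell'$, $\psi_\ell(U_\ell)$ and $\Psi_\ell^\circ(U_\ell,V_\ell)$.

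Let $T:\mathbb R^2\to L^2$ send the basis vectors to the last two variables. Then $\Sigma_\ell^{1/2}=|T|$. The inequality
$$\big\||T|-|T'|\big\|_F\le\sqrt2\,\|T-T'\|_F$$
of Araki and Yamagami (1981) shows that $\Sigma_\ell^{1/2}$ is Lipschitz. In the forward pass, use the first variable alone. ∎

Together with (4), the lemma gives, for adapted processes $w,w'$ in a fixed ball,
$$\Big\|\int_0^s\Gamma(w)\,d\Pi\,\Xi(w)^*-\int_0^s\Gamma(w')\,d\Pi\,\Xi(w')^*\Big\|_2^2\le C\int_0^s\|w-w'\|_2^2\,dr. \tag{C.1}$$
Gronwall's inequality proves Theorem 4.2(a).

### C.2 One Block of Samples

Fix $R\ge R_0$. Let $\pi$ truncate the singular values of each weight at $R$. Both for matrices and in $\mathcal A^L$, this is the nearest-point map onto a convex set, so it is $1$-Lipschitz for $\|\cdot\|_2$.

We have $\pi W=WF(W^\top W)$ with $F$ continuous. By polynomial approximation, if $\theta$ is regular, then so is $(\theta,\pi\theta)$, where $\pi W_\ell$ is a further letter joining the same sites as $W_\ell$.

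**Lemma C.2.** *Let $\theta$ be regular with limit $w$, and let $n/M\to\epsilon$. With fresh samples, set*
$$\theta^+=\theta-\frac\eta M\sum_{t\le n}G(\pi\theta,\omega(t)).$$
*Then $\theta^+$ is regular with limit $w-\eta\,\Gamma(\pi w)\,\Delta\Pi\,\Xi(\pi w)^*$, where $\Delta\Pi$ is an increment of length $\epsilon$ that is free from $(w,Q)$.*

*Proof.* We may again assume that $(\theta,Q)$ is deterministic. Evaluate the polynomials $\Gamma_\ell(\pi w)$ and $\Xi_\ell(\pi w)$ on $\pi\theta$. Define $\hat\theta^+$ by replacing $(g^\ell,x^{\ell-1})$ in the $t$-th term by $(\Gamma_\ell\gamma(t),\Xi_\ell\gamma(t))$.

These Gaussian vectors satisfy (A.4) and (A.5). By Theorem 3.2(a), their covariances differ from the true ones by $o(1)$ in $\|\cdot\|_1$. By Lemma A.3 and (A.8), the norms of $\theta^+$, of $\hat\theta^+$ and of all hybrids between them are bounded with high probability and have uniformly bounded moments.

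*Comparison of means.* Let $P$ be a monomial. Adding one term to a hybrid changes $P$ by a finite sum of matrices
$$\frac{(-\eta)^k}M\,A_0v_1\Big(\prod_{j=1}^{k-1}\frac{v_j'^\top A_jv_{j+1}}M\Big)v_k'^\top A_k. \tag{C.2}$$
Here $v_j,v_j'$ are vectors of the added term, and the $A_j$ are monomials in the hybrid, independent of those vectors.

Let $B$ be deterministic with $\|B\|\le1$. By (C.2), the change of $\operatorname{Tr}(BP)$ is a fixed polynomial in forms $v'^\top Av/M$. By (A.5), each form equals $\operatorname{tr}(A\,\mathbb Evv'^\top)+O(M^{-7/16})$ in every $L^r$. The expected change is therefore the same for a true term and for a Gaussian term, up to $o(1)$ uniformly in $B$ and in the hybrid. Replacing the $n$ terms one at a time and dividing by $M$ gives
$$\sup_{\|B\|\le1}\big|\mathbb E\operatorname{tr}\big(B(P(\theta^+)-P(\hat\theta^+))\big)\big|\to0.$$
Both means are bounded in norm, so
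$$\|\mathbb EP(\theta^+)-\mathbb EP(\hat\theta^+)\|_2\to0. \tag{C.3}$$

*Fluctuations.* By (C.2) and (A.4), deleting one term changes $\operatorname{tr}P(\theta^+)$, and each entry of $P(\theta^+)$, by $O(1/M)$ in $L^4$. Apply (A.3) to the Doob martingale of each of these quantities. Their centered fourth moments are $O(M^{-2})$. Hence the trace concentrates, and $P(\theta^+)-\mathbb EP(\theta^+)$ is diffuse.

*The Gaussian model.* We have $\hat\theta^+=\theta-\eta\Gamma\hat\Pi\Xi^\top$, where $\hat\Pi_{\alpha\beta}=Z_\alpha Z_\beta^\top/M$ and the $Z_\alpha$ are independent $M\times n$ Gaussian matrices. By Section 2.2, it converges to the stated limit. By (C.3) and concentration, so does $\theta^+$.

It remains to check condition 3 of Definition 3.1. Let $P$ be a path polynomial between hidden sites. Since $\Sigma$ is block diagonal, the $\alpha$-th entries of $\Gamma_\ell$ and $\Xi_\ell$ are path polynomials starting at the site of $\alpha$.

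Wick's formula writes $\mathbb EP(\hat\theta^+)$ as a sum over pairings of the Gaussian factors. A pairing with $k$ pairs contributes $M^{-k}$, one factor of size $O(M)$ for each closed loop of indices, and one open product of the deterministic matrices or their transposes. There are at most $k$ closed loops, by the genus expansion for real Gaussian matrices (Redelmeier, 2014). The scalar coefficient is therefore bounded.

Only copies of the same $Z_\alpha$ are paired, so consecutive factors in the open product meet at the same site. Thus $\mathbb EP(\hat\theta^+)$ is a combination, with bounded coefficients, of finitely many path polynomials in $(\theta,\pi\theta,Q)$ having the endpoints of $P$. It is diffuse up to a scalar matrix, and the scalar is absent if the endpoints differ.

By (C.3) and the fluctuation bound, the same holds for $P(\theta^+)$. When the endpoints agree, the inequality $|\operatorname{tr}Y|\le[Y]$ lets us take the scalar to be $\operatorname{tr}P(\theta^+)$. ∎

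### C.3 Proof of Theorem 4.2(b) and (c)

After a modification on an event of vanishing probability, the initial norms are at most $R_0$ surely. Define the truncated iteration
$$\tilde\theta(t)=\tilde\theta(t-1)-\frac\eta MG(\pi\tilde\theta(t-1),\omega(t)),\qquad\tilde\theta(0)=\theta(0).$$
It agrees with (2) up to time $T_R$.

For a mesh $\epsilon>0$, let $\underline t$ be the last grid point $\lfloor j\epsilon M\rfloor$ not exceeding $t$. Define $\theta^\epsilon$ by the same iteration and the same samples, but evaluate the gradient at $\pi\theta^\epsilon(\underline{t-1})$. By Lemma A.3 and (A.8), both processes are bounded up to time $sM$ with probability tending to one. The bound is independent of $\epsilon$.

*Comparison of the iterations.* We use the inequality $\|\mathbb Euv^\top\|_F^2\le\mathbb E|u|^2\,\|\mathbb Evv^\top\|$. For $\theta,\theta'$ in the ball of radius $R$, Lemma A.2 gives
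$$\begin{gathered}\|\mathbb EG(\theta)-\mathbb EG(\theta')\|_2\le C\|\theta-\theta'\|_2,\qquad\|\mathbb EG(\theta)\|_2\le C,\\ \mathbb E\|G(\theta)-G(\theta')\|_2^2\le CM\|\theta-\theta'\|_2^2,\qquad\mathbb E\|G(\theta)\|_2^2\le CM.\end{gathered}$$
Split each sum of gradients into conditional means and orthogonal martingale differences. For large $M$, this gives $\mathbb E\|\theta^\epsilon(t)-\theta^\epsilon(\underline t)\|_2^2\le C\epsilon$ and
$$\mathbb E\|\tilde\theta(t)-\theta^\epsilon(t)\|_2^2\le\frac CM\sum_{j<t}\mathbb E\|\tilde\theta(j)-\theta^\epsilon(\underline j)\|_2^2.$$
By Gronwall's inequality,
$$\max_{t\le sM}\mathbb E\|\tilde\theta(t)-\theta^\epsilon(t)\|_2^2\le C\epsilon. \tag{C.4}$$

*Passage to the limit.* Let $w^\epsilon$ be the Euler scheme for (9) in which the coefficients at time $r$ are evaluated at $\pi w^\epsilon(\epsilon\lfloor r/\epsilon\rfloor)$. Repeated use of Lemma C.2 shows that $\theta^\epsilon(\lfloor rM\rfloor)$ is regular with limit $w^\epsilon(r)$, for every $r\le s$. Norm bounds pass to the limit, since $\|a\|=\lim_k\tau((a^*a)^k)^{1/(2k)}$. Hence $w^\epsilon$ is bounded uniformly in $\epsilon$.

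By (4), $\|w^\epsilon(r)-w^\epsilon(r')\|_2^2\le C|r-r'|$. Then (C.1) and Gronwall's inequality give
$$\sup_{r\le s}\|w^\epsilon(r)-w^{\epsilon'}(r)\|_2^2\le C(\epsilon+\epsilon').$$
The limit $\tilde w$ is adapted, bounded and continuous. It solves (9) with the coefficients evaluated at $\pi\tilde w$.

Polynomials are $\|\cdot\|_2$-Lipschitz on norm balls. Thus (C.4) and (1) allow us to let $\epsilon\to0$ in conditions 2 and 3 of Definition 3.1. We conclude that $\tilde\theta(\lfloor rM\rfloor)$ is regular with limit $\tilde w(r)$.

Under the hypothesis of (b), for each $r\le s$, the event $\|\tilde\theta(\lfloor rM\rfloor)\|\le R$ has probability bounded away from zero along a subsequence. The limiting traces are deterministic, so $\|\tilde w(r)\|\le R$. Hence $\pi\tilde w=\tilde w$, and $\tilde w$ solves (9). This proves (b).

*A positive lifetime.* By (A.4), choose $K_0$ bounding the covariance norms of all $x^{\ell-1}$ and $g^\ell$ on the ball of radius $R_0$. Put $\beta=4K_0$ and $R=R_0+5\eta\beta$. Let $K$ be the corresponding bound on the ball of radius $R$.

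For $t\le sM$ and $s\le1$, each layer of $\tilde\theta(t)-\theta(0)$ has rank at most $sM$. With probability tending to one, its norm is at most a constant $C$ independent of $s$, for all these $t$. Then $\|\pi\tilde\theta(t)-\theta(0)\|_2\le C\sqrt s$. By (A.6), if $s$ is small, all conditional covariances along the trajectory have normalized trace at most $\beta$.

Apply Lemma A.3 again, replacing a vector by zero whenever this trace bound fails. With probability tending to one,
$$\max_{t\le sM}\|\tilde\theta(t)-\theta(0)\|\le\eta(4\beta+8K\sqrt s+6Ks).$$
For small $s$, the right side is less than $5\eta\beta$. Then truncation never occurs, which proves (c). ∎

## D Proofs for the Solvable Case

Orthogonal changes of basis in the hidden and output layers preserve the algorithm, the loss and the spectrum of $H_L$. In the finite-dimensional calculations below, we may therefore take $W_\ell(0)=I$.

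**Proof of Proposition 5.1.** We first show that, for any polynomial $P$,
$$\frac d{ds}\Big|_{s=0}\tau(P(w(s)))=\lim_{M\to\infty}\big(\operatorname{Tr}P(\theta(1))-\operatorname{Tr}P(\theta(0))\big)\quad\text{in probability}. \tag{D.1}$$
Take $R$ as in Theorem 4.2(c). Consider the one-step change of $\operatorname{Tr}P(\tilde\theta)$ at time $\lfloor rM\rfloor$. By (C.2), it has uniformly bounded moments. By (A.5) and Theorem 3.2(a), it converges to a polynomial in traces of words in $\tilde w(r)$, $Q$, $\Gamma(\pi\tilde w(r))$ and $\Xi(\pi\tilde w(r))$. This limit is continuous in $r$ by Lemma C.1. Summing the expected changes and using dominated convergence proves (D.1).

The test loss is the polynomial trace $\|W_L\cdots W_1-Q_2\|_2^2/2$. For the first sample, put $u=x/\sqrt M$ and $e=(I-Q_2)u$. Every layer becomes $I-\eta eu^\top$, and
$$(I-\eta eu^\top)^L-Q_2=(I-Q_2)(I-\hat\kappa uu^\top),\qquad\hat\kappa=\eta\sum_{j=0}^{L-1}(1-\eta\langle u,e\rangle)^j.$$
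The squared Frobenius norm therefore changes by $-\hat\kappa(2-\hat\kappa|u|^2)|e|^2$. Since $|u|^2\to1$, $\langle u,e\rangle\to\alpha$ and $|e|^2\to2\mathcal E(0)$, the assertion follows from (D.1). ∎

**Proof of Theorem 5.2.** Part (b) is Proposition 5.1 with $\alpha=1$ and $\mathcal E(0)=1/2$.

For (a), set $n=\lfloor sM\rfloor$, $\rho=1-m/2$ and $u_t=x(t)/\sqrt M$. Let $\mathcal V_t$ be the span of $u_1,\dots,u_t$, and let $a_t$ be the component of $u_t$ orthogonal to $\mathcal V_{t-1}$. The $a_t$ are orthogonal, and $M|a_t|^2$ is chi-squared with $M-t+1$ degrees of freedom. With probability tending to one, $1-2s\le|a_t|^2\le1+s$ for all $t\le n$.

By induction, each $W_\ell(t)$ preserves $\mathcal V_t$ and is the identity on $\mathcal V_t^\perp$. Indeed, at step $t$,
$$x^{\ell-1}/\sqrt M=a_t+\tilde x_t^\ell,\qquad g^\ell/\sqrt M=a_t+\tilde g_t^\ell.$$
The vectors $\tilde x_t^\ell,\tilde g_t^\ell\in\mathcal V_{t-1}$ are obtained from $u_t-a_t$ by applying products of the restricted weights and their transposes. Thus
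$$W_\ell(t)=I-\eta\sum_{j\le t}(a_j+\tilde g_j^\ell)(a_j+\tilde x_j^\ell)^\top. \tag{D.2}$$

Let $t_*$ be the first time at which $\|W_\ell(t)|_{\mathcal V_t}\|>\rho$ for some $\ell$. For $t\le t_*$, the vector $\sqrt M\tilde x_t^\ell$ is conditionally centered Gaussian, with covariance at most $I$. Express it in the predictable orthonormal basis $(a_j/|a_j|)_{j<t}$ and pad it with zeros. Use it as the $t$-th column of an $n\times n$ matrix $X$, whose columns after $t_*$ are zero.

For fixed unit vectors $v,v'$, successive conditioning gives $\mathbb E\exp(\lambda v^\top Xv')\le\exp(\lambda^2/2)$. Using two $1/4$-nets of the unit sphere, each of size at most $9^n$, we obtain
$$\mathbb P(\|X\|>6\sqrt n)\le81^ne^{-9n/2}\to0.$$
The same bound holds for $\tilde g^\ell$. Since $|1-\eta|=1-m$, equation (D.2) gives, with probability tending to one,
$$\|W_\ell(t)|_{\mathcal V_t}\|\le1-m+\eta\big(2s+12\sqrt{s(1+s)}+36s\big)\le1-m+16\eta\sqrt s\le\rho$$
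for all $\ell$ and all $t\le\min(t_*,n)$. Here we used $\sqrt s\le m/(32\eta)\le1/32$. Hence $t_*>n$, and all weights have norm one up to time $n$.

At time $n$, a product of $j$ consecutive weights is therefore the identity on a subspace of dimension $M-n$. On the orthogonal complement, its norm is at most $\rho^j$. Taking $j=L$ gives the bound on $\mathcal E(s)$. Taking general $j$ gives
$$1-s\le q_j\le1-s+s\rho^{2j}.$$
By (3), $H_L$ acts on $\mathcal V_n^\perp$ as the scalar $\sum_{j<L}\hat q_j$. On $\mathcal V_n$, its norm is at most $\sum_{j<L}\hat q_j\rho^{2(L-1-j)}$. Since $\sum_{j\ge0}\rho^{2j}\le2/m$, the description of $\mu_L(s)$ follows. ∎
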